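# Coupled Fork Distillation: The Exact Price of Hard Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork Preference Distillation supervises a student with two-token comparisons at a small fraction of positions. We determine how much such comparisons can teach, and how much the teacher's probabilities add. We study *coupled forks*, the positions at which a teacher that edits as rarely as possible replaces the student's token. The learner sees the rejected token and its replacement, and no probabilities.

If the teacher belongs to a class of $n$ students, a median rule incurs at most $\log_2 n$ forks over all of training. For an arbitrary teacher, suppose the best student would incur at most $L\le n$ forks in expectation. We prove that the minimax number of additional forks is
$$\Theta\Big(\log n+\sqrt{L\log n\,\log(2+L/\log n)}\Big).$$
Revealing the teacher's two probabilities at each fork removes exactly the factor $\sqrt{\log(2+L/\log n)}$. Revealing its entire distribution at every position gives no further improvement in order. None of these bounds depends on the vocabulary size, the response length or the student's initial coverage. For a realizable linear softmax student with $d$ shared parameters, $\widetilde O(d)$ forks suffice.

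## 1 Introduction

On-policy distillation (OPD) trains a student on its own responses with token-level feedback from a teacher (Agarwal et al., 2024). A teacher that scores only the sampled token says little about alternatives that the student rarely tries. Song et al. (2026) address this with Fork Preference Distillation (FPD). At prefixes where the teacher and a frozen foil have different top tokens, FPD fits the teacher's odds between the two. They prove that this speeds up the recovery of a rare token in a two-token model, and their experiments favor soft labels over hard ones.

Their work raises two questions that a two-token model cannot answer. Can pairwise feedback at forks replace full-vocabulary supervision, even when the student is too small to represent the teacher? And must the comparisons carry calibrated probabilities?

The answers depend on how the pair is chosen. Forks defined by top tokens can miss a constant fraction of the teacher's distribution (Proposition 5.1). We instead let the current student be the foil. The teacher keeps the student's token as often as it can while preserving its own distribution, as in speculative decoding, and a fork occurs when it replaces the token. The fork probability equals the total variation distance between the two models. The number of forks therefore measures both the student's error and the amount of supervision.

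The table gives the worst-case excess of cumulative total variation error over the best of $n$ students, when that student's error is at most $L\le n$.

| Teacher feedback | Minimax excess error |
|---|---|
| Top token, with scores for it, the foil's token and the student's token | $\Omega(n)$, even for $L=0$ |
| An independent teacher sample at every position | $\Omega(L)$, even for $n=2$ |
| Two token identities at coupled forks | $\Theta\big(\log n+\sqrt{L\log n\log(2+L/\log n)}\big)$ |
| The same, with their two probabilities | $\Theta\big(\log n+\sqrt{L\log n}\big)$ |
| The full distribution at every position | $\Theta\big(\log n+\sqrt{L\log n}\big)$ |

We make three contributions.

- **A mistake bound for stochastic teachers.** Token identities alone give at most $\log_2 n$ forks in the realizable case. They yield sequence-level total variation error at most $(\log_2 n)/T$ after $T$ responses.
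- **Agnostic distillation without probabilities.** Token identities suffice to match the best student with leading constant one, for any teacher and any adaptive sequence of prefixes.
- **The exact value of soft labels.** A lower bound based on Zipf distributions shows that the logarithmic overhead of our algorithm is necessary. Two probabilities per fork remove it.

## 2 Related Work

**Supervision at disagreements.** Li et al. (2026) and Song et al. (2026) define forks through top-token disagreement. SAKI (Wei et al., 2026) and CoRD (Chen et al., 2026) already use the maximal coupling of speculative decoding (Leviathan et al., 2023) in OPD rollouts, together with teacher probabilities. OmniOPD (Zhou et al., 2026) is a logit-free method based on semantic verification. Yin et al. (2024) express the expected number of speculative rejections as a sum of total variation distances. We take the coupling from this literature and ask what can be learned from its outcomes alone.

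**Guarantees for distillation and drafter selection.** Teacher demonstrations give total variation error of order $\sqrt{\log n/T}$ for realizable stochastic teachers (Foster et al., 2024). Without realizability, samples cannot give an approximation factor below two on large domains (Bousquet et al., 2019). Liu, Wei and Zimmert (2026) obtain minimax reverse-KL guarantees from teacher probabilities, and separate full feedback from scores of student actions.

For the number of rejections, the closest result is HedgeSpec (Liu et al., 2025). At a fixed draft depth, it has regret $O(\sqrt{N\log n})$ over $N$ tokens and uses the target's full distributions. BanditSpec (Hou et al., 2025) uses only acceptance outcomes, and its regret is polynomial in $n$. We obtain logarithmic dependence on $n$ without probabilities, replace $N$ by $L$, and prove a matching lower bound.

**Tools from online learning.** Our median rule adapts the halving algorithm (Littlestone, 1988). Angluin and Dohrn (2017) study random counterexamples for deterministic targets. Our linear softmax learner uses cutting planes, as Maass and Turán (1994) did for halfspaces.

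Our agnostic learner uses the one-dimensional kernel of Bubeck, Lee and Eldan (2017), which explores between a candidate and the mean. The new step is to run this kernel on all tokens at once. The two sides of a fork make its variance proportional to the learner's loss, independently of the vocabulary. The same separable loss appears in dark-pool allocation (Agarwal et al., 2010), where a censored numerical value is observed for every coordinate.

## 3 Preliminaries

**Setup.** Let $\mathcal V$ be a finite vocabulary. Let $\Pi$ be a class of $n\ge2$ students, each mapping prefixes to distributions on $\mathcal V$. In round $t\le N$, the environment reveals a prefix $s_t$ and fixes a hidden teacher distribution $P_t=p^+(\cdot\mid s_t)$. The learner then chooses a distribution $Q_t$, possibly at random.

In the upper bounds, the environment may choose prefixes and stop early as any function of the past. This includes student rollouts and corrected rollouts. Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$.

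**Coupled forks.** The student proposes $b_t\sim Q_t$. With probability $\min\{1,P_t(b_t)/Q_t(b_t)\}$, the teacher sets $a_t=b_t$. Otherwise it draws $a_t$ in proportion to $(P_t-Q_t)_+$. A *fork* is the event $a_t\ne b_t$. Dropping $t$, we have
$$\Pr(\text{fork},a=v)=(P(v)-Q(v))_+,\qquad \Pr(\text{fork},b=v)=(Q(v)-P(v))_+. \tag{1}$$
Thus $\Pr(\text{fork})=\mathrm{TV}(P,Q)$. Our upper bounds use only (1), so they hold for every maximal coupling.

**Feedback.** *Hard* feedback reveals $(a_t,b_t)$. *Soft* feedback also reveals $P_t(a_t)$ and $P_t(b_t)$, but only at forks. *Full* feedback reveals $P_t$ in every round.

**Regret.** Let $F$ be the total number of forks, and put
$$L_\pi=\sum_t\mathrm{TV}\big(P_t,\pi(\cdot\mid s_t)\big),\qquad L^*=\min_{\pi\in\Pi}L_\pi .$$
For each type of feedback, define
$$R(L,n)=\sup_{\mathcal V,\ |\Pi|\le n}\ \inf_{\text{learner}}\ \sup_{L^*\le L}\ \big(\mathbb E F-L^*\big).$$
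The last supremum is over fixed finite sequences $(s_t,P_t)$.

## 4 Coupled Fork Distillation

We begin with teachers in the student class, then remove this assumption and determine the minimax regret. All proofs are in Appendix A.

### 4.1 What a Fork Reveals

**Two inequalities.** By (1), a fork certifies that $P(a)>Q(a)$ and $P(b)<Q(b)$. The learner can always make one of these inequalities informative.

Keep a set $S$ of surviving students, initially $\Pi$. At prefix $s$, let $m(v)$ be a median of the values $\pi(v\mid s)$ over $\pi\in S$. If $\sum_v m(v)\le1$, play any distribution $Q\ge m$. Otherwise play $Q=m/\sum_v m(v)$. At a fork, remove every $\pi$ with $\pi(a\mid s)\le Q(a)$ or $\pi(b\mid s)\ge Q(b)$.

**Theorem 4.1 (Realizable teachers).** *If $p^+\in\Pi$, the median rule has $F\le\log_2 n$ almost surely.*

**Shared parameters.** Consider $p_\theta(v\mid s)\propto p_0(v\mid s)\exp\langle\theta,\phi(s,v)\rangle$, with an arbitrary base policy $p_0$ and features in the unit ball of $\mathbb R^d$. Here a fork gives a hyperplane through the current parameter and identifies the side that contains the teacher's parameter.

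**Theorem 4.2 (Linear softmax students).** *Let $p^+=p_{\theta^*}$ with $\|\theta^*\|\le B$. There is a hard-feedback learner that always plays some $p_\theta$ and has*
$$\mathbb EF\le 2.2\,d\log\big((B+1)N^2\big)+2 .$$
*With $2.2\,d$ replaced by $2d(d+1)$, the update needs only $O(d^2)$ arithmetic operations per fork.*

### 4.2 Teachers Outside the Student Class

**Signed tokens.** Let $j$ range over $\mathcal V\times\{+,-\}$. For $x\in\mathbb R^{\mathcal V}$, write $x_{(v,\pm)}=(\pm x(v))_+$. Record a fork through the flags
$$\xi_{(v,+)}=\mathbf 1[\text{fork},a=v],\qquad \xi_{(v,-)}=\mathbf 1[\text{fork},b=v].$$
Fix a prefix and positive weights $w$ on $\Pi$ that sum to one. Identify each student with its next-token distribution, and define
$$\mu=\sum_\pi w(\pi)\pi,\quad d_\pi=\pi-\mu,\quad \delta_\pi=\mathrm{TV}(\pi,\mu),\quad \sigma_j=\sum_\pi w(\pi)d_{\pi j}.$$
Given $\gamma\in(0,1)$, call $j$ *small* for $\pi$ if $d_{\pi j}\le\gamma\sigma_j$. Call it *large* if $d_{\pi j}>\sigma_j/\gamma$, and *medium* otherwise.

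**Algorithm 1.** Given $\varepsilon\in(0,1]$, set $\gamma=\varepsilon/48$, $\Lambda=\log(1/\gamma)$ and $\eta=\varepsilon/(400\Lambda)$. Start from uniform weights. In each round:

1. Draw $I\sim w$. Independently, set $U=0$ with probability $1/2$, and otherwise draw $U$ uniformly from $(0,1)$.
2. Play $Q=\mu+x$, where $x=Ud_I$. On $(0,\infty)$, the coordinate $x_j$ has density
$$k_j(r)=\frac12\sum_{\pi:\,d_{\pi j}>r}\frac{w(\pi)}{d_{\pi j}}.$$
3. For each $\pi$, compute $\ell(\pi)=\delta_\pi/2-X_\pi+Y_\pi$, where
$$X_\pi=2\cdot\mathbf 1[U=0]\sum_{j\text{ not small}}\xi_j,\qquad Y_\pi=\sum_{\substack{j\text{ medium}\\0<x_j<d_{\pi j}}}\frac{\xi_j}{d_{\pi j}\,k_j(x_j)}.$$
4. Update $w(\pi)\propto w(\pi)e^{-\eta\ell(\pi)}$.

**Theorem 4.3 (Hard forks).** *For every teacher and every $\pi\in\Pi$, Algorithm 1 satisfies*
$$\mathbb EF\le(1+\varepsilon)\,\mathbb EL_\pi+\frac{1600\log(48/\varepsilon)}{\varepsilon}\log n .$$

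**Theorem 4.4 (Soft forks).** *For every $\varepsilon\in(0,1]$, there is a soft-feedback learner such that, for every teacher and every $\pi\in\Pi$,*
$$\mathbb EF\le(1+\varepsilon)\,\mathbb EL_\pi+\frac{24}{\varepsilon}\log n .$$

**Interpretation.** A hard fork compares a teacher probability with a threshold set by the learner. Randomizing the threshold turns these comparisons into loss estimates. The replacement token evaluates students that lie above the mixture on that token. The rejected token evaluates students that lie below it.

The theorems extend to parametric classes by covering. Suppose $\theta\mapsto\pi_\theta(\cdot\mid s)$ is $G$-Lipschitz in total variation on a ball of radius $B$ in $\mathbb R^d$. A $1/(GN)$-net has $\log n\le d\log(1+2BGN)$ and increases the comparator's loss by at most one.

### 4.3 The Minimax Price of Hard Labels

The extra logarithm in Theorem 4.3 counts the scales at which students disagree about a token. A threshold can probe only one scale of a token at a time, and no learner can avoid the resulting cost.

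**Theorem 4.5 (Lower bound).** *There are universal constants $c,C>0$ with the following property. If $\min\{n,N/\log n\}\ge C$, there is a class of $n$ students such that every hard-feedback learner, on some fixed sequence of $N$ rounds, has*
$$\mathbb EF-L^*\ge c\sqrt{N\log n\cdot\log\min\{n,N/\log n\}}.$$

Combining these bounds gives our main result.

**Theorem 4.6 (Minimax regret).** *For $n\ge2$ and $0\le L\le n$, up to universal constant factors,*
$$R_{\rm hard}(L,n)\asymp\log n+\sqrt{L\log n\,\log(2+L/\log n)},$$
$$R_{\rm soft}(L,n)\asymp R_{\rm full}(L,n)\asymp\log n+\sqrt{L\log n}.$$
*Only the lower bound on $R_{\rm hard}$ uses $L\le n$.*

The restriction is mild for parametric students, since $n$ is then exponential in the number of parameters.

### 4.4 From Forks to Complete Responses

Draw $T$ independent prompts, with responses of bounded length. Run the learner along each response until the response ends or first forks. Define a policy $\widehat\pi$ that picks $k\in[T]$ uniformly, loads the learner's state from the start of response $k$, and generates as the learner would if every token were accepted. This policy makes no teacher calls.

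Let $\mathrm{TV}_{\rm seq}$ denote total variation between response distributions, averaged over prompts. Let $\Delta(\pi)$ be the expected sum of $\mathrm{TV}(p^+(\cdot\mid s),\pi(\cdot\mid s))$ over the prefixes $s$ of a teacher response.

**Corollary 4.7.** *If $p^+\in\Pi$, the median rule gives $\mathbb E\,\mathrm{TV}_{\rm seq}(\widehat\pi,p^+)\le(\log_2n)/T$. For any teacher, Algorithm 1 gives*
$$\mathbb E\,\mathrm{TV}_{\rm seq}(\widehat\pi,p^+)\le(1+\varepsilon)\min_{\pi\in\Pi}\Delta(\pi)+\frac{1600\log(48/\varepsilon)\log n}{\varepsilon T}.$$
*If whole responses are coupled in place of tokens, $\Delta(\pi)$ becomes $\mathrm{TV}_{\rm seq}(\pi,p^+)$.*

These bounds also control the gap in expected return for every reward with values in $[0,1]$.

## 5 Ablations and Analysis

### 5.1 Changing the Feedback

In this subsection, the learner's loss is $\sum_t\mathrm{TV}(P_t,Q_t)$. Under coupled forks, this loss has expectation $\mathbb EF$.

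**Proposition 5.1 (Top-token forks).** *Suppose each round reveals the teacher's top token and its probabilities for three tokens: the top token, a student sample, and one token chosen by the learner. For $n\ge8$, there is a class of $n$ students for which every learner has expected loss at least $\lfloor n/8\rfloor/8$ against some teacher in the class.*

This covers the feedback of single-teacher FPD with any foil fixed in advance. The argument is a standard search lower bound, similar in spirit to the separation of Liu, Wei and Zimmert (2026).

**Proposition 5.2 (Uncoupled samples).** *Suppose each round reveals only an independent sample from $P_t$. With two students and four tokens, every learner has regret at least $N/8$ on some sequence.*

In a coupled round, $a_t$ is itself just a teacher sample, and $b_t$ is just a student sample. The improvement over Proposition 5.2 comes entirely from their joint law.

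### 5.2 What the Guarantees Establish

The learners for general classes enumerate $\Pi$ and may play distributions outside it. Their guarantees concern the information in the feedback and do not describe gradient training of a network. They are consistent with the hard-label ablation of Song et al., which uses top-token forks and a logistic loss. The teacher still uses its probabilities internally to run the coupling. We have not optimized constants, and $C$ in Theorem 4.5 is very large.

Revealing only the odds $P(a)/P(b)$ at coupled forks lies between hard and soft feedback. Theorem 4.6 determines its regret up to the factor $\sqrt{\log(2+L/\log n)}$. We leave open whether odds alone remove this factor.

## 6 Conclusion

Two-token supervision at coupled forks has the same minimax order as full-vocabulary supervision at every position. Without the two probabilities, the learner still matches the best student, and its excess error grows by exactly a square-root-logarithmic factor. Top-token forks and uncoupled samples each lose far more. In the worst case, the choice of the pair matters much more than the label attached to it.

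## A Analysis of Coupled Fork Distillation

### A.1 Realizable Teachers

**Proof of Theorem 4.1.** By (1), the teacher is almost surely never removed. Consider a fork. If $Q\ge m$, at least half of $S$ satisfies $\pi(a\mid s)\le m(a)\le Q(a)$. Otherwise $Q\le m$, and at least half satisfies $\pi(b\mid s)\ge m(b)\ge Q(b)$. Hence $1\le|S|\le n2^{-F}$. ∎

**Proof of Theorem 4.2.** Maintain a convex body, initially the ball of radius $B+1$, and play its centroid $\theta_t$. At a fork, put $g=\phi(s,a)-\phi(s,b)$ and keep the part where $\langle\theta-\theta_t,g\rangle\ge0$. Grünbaum's theorem says that a halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of the volume.

The base policy and the normalizers cancel, giving
$$\langle\theta^*-\theta_t,g\rangle=\log\frac{P(a)}{Q(a)}+\log\frac{Q(b)}{P(b)} .$$
Both terms are positive. Put $\nu=N^{-2}$, and call a fork *shallow* if $P(a)\le e^{2\nu}Q(a)$. By (1), a round has a shallow fork with probability at most $\sum_vP(v)(1-e^{-2\nu})\le2\nu$. Runs containing a shallow fork therefore contribute at most $2\nu N\cdot N=2$ to $\mathbb EF$.

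On any other run, the ball of radius $\nu$ around $\theta^*$ survives every cut, because $\|g\|\le2$. Thus $\nu^d\le(1-1/e)^F(B+1)^d$, which gives the first bound.

For the second bound, use the central-cut ellipsoid update. It takes $O(d^2)$ operations, contains the retained half of the ellipsoid, and multiplies the volume by at most $e^{-1/(2(d+1))}$. ∎

### A.2 Two Basic Tools and Soft Forks

Fix a round, and put $e=P-\mu$ and $D=\mathrm{TV}(P,\mu)$. Then $\sum_je_j=2D$. For real $r,s$,
$$|r-s|=|r|+|s|-2\min\{r_+,s_+\}-2\min\{(-r)_+,(-s)_+\}.$$
Summing over tokens shows that every distribution $\mu+x$ satisfies
$$\mathrm{TV}(P,\mu+x)=D+\tfrac12\|x\|_1-\sum_j\min\{e_j,x_j\}. \tag{2}$$
Moreover, if $Q=\mu+x$ and either $x=0$ or $x_j>0$, then (1) gives
$$\mathbb E[\xi_j\mid Q]=(e_j-x_j)_+. \tag{3}$$

We also use the standard exponential-weights inequality. If $w_1$ is uniform and $\eta\ell_t\ge-1$, then for every $\pi$,
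$$\sum_t\big(\langle w_t,\ell_t\rangle-\ell_t(\pi)\big)\le\frac{\log n}\eta+\eta\sum_t\langle w_t,\ell_t^2\rangle. \tag{4}$$
It follows by telescoping the logarithm of the total weight and using $e^{-z}\le1-z+z^2$ for $z\ge-1$.

Within a round, all expectations are conditional on the past, the prefix and $P$. We write $\bar\delta=\sum_\pi w(\pi)\delta_\pi$.

**Proof of Theorem 4.4.** Play $Q=\mu$, and run exponential weights with $\eta=\varepsilon/12$ on
$$\ell(\pi)=\delta_\pi-\sum_{j:\,\xi_j=1}\min\{1,d_{\pi j}/e_j\}\ \ge-2 .$$
Soft feedback reveals $e_j$ whenever $\xi_j=1$. By (2) and (3), $\mathbb E\ell(\pi)=\mathrm{TV}(P,\pi)-D$.

Let $A=\sum_\pi w(\pi)\mathrm{TV}(P,\pi)$. Convexity gives $D\le A$, and the triangle inequality gives $\bar\delta\le2A$. Since $\ell(\pi)^2\le\delta_\pi+4\cdot\mathbf 1[\text{fork}]$, we have $\mathbb E\langle w,\ell^2\rangle\le6A$. Inequality (4) now yields
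$$(1-\varepsilon/2)\,\mathbb E\sum_tA_t\le\mathbb EL_\pi+12\log n/\varepsilon .$$
Finally, $\mathbb EF\le\mathbb E\sum_tA_t$ and $(1-\varepsilon/2)^{-1}\le1+\varepsilon\le2$. ∎

### A.3 Hard Forks

**Proof of Theorem 4.3.** We compare $\ell$ with a smoothed loss, then bound its bias and second moment.

*Smoothed losses.* Define $G_{\pi j}=\int_0^1\min\{e_j,ud_{\pi j}\}\,du$. By (2),
$$f(\pi):=\int_0^1\mathrm{TV}(P,\mu+ud_\pi)\,du=D+\frac{\delta_\pi}2-\sum_jG_{\pi j}.$$
Put $\bar f=\langle w,f\rangle$. The fork probability in this round is $A=(D+\bar f)/2$. Jensen's inequality gives $\bar f\ge D$, and the triangle inequality gives $f(\pi)\ge\delta_\pi/2-D$. Hence
$$D\le A\le\bar f,\qquad\bar\delta\le4A. \tag{5}$$
Convexity also gives $f(\pi)\le(D+\mathrm{TV}(P,\pi))/2$, so
$$\bar f-f(\pi)\ge\tfrac12\big(A-\mathrm{TV}(P,\pi)\big). \tag{6}$$

*Bias.* By (3), $\mathbb EX_\pi=\sum_{j\text{ not small}}e_j$. The density $k_j$ is positive on $(0,d_{\pi j})$, so
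$$\mathbb EY_\pi=\sum_{j\text{ medium}}\frac1{d_{\pi j}}\int_0^{d_{\pi j}}(e_j-r)_+\,dr=\sum_{j\text{ medium}}(e_j-G_{\pi j}).$$
Consequently,
$$\mathbb E\ell(\pi)=f(\pi)-D+\sum_{j\text{ small}}G_{\pi j}-\sum_{j\text{ large}}(e_j-G_{\pi j}).$$
Both sums are nonnegative. The first is at most $\sum_j\gamma\sigma_j/2=\gamma\bar\delta\le4\gamma A$. By Markov's inequality, the students for which a given $j$ is large have total weight at most $\gamma$. The $w$-average of the second sum is therefore at most $\gamma\sum_je_j\le2\gamma A$. Together with (6), this gives
$$\mathbb E\big[\langle w,\ell\rangle-\ell(\pi)\big]\ge\tfrac12\big(A-\mathrm{TV}(P,\pi)\big)-6\gamma A. \tag{7}$$

*Second moment.* At most two flags are nonzero, so $\mathbb EX_\pi^2\le16\Pr(U=0,\text{fork})=8D$. Coordinates with $\sigma_j=0$ are never medium. For the other coordinates and $r>0$,
$$\sum_{\substack{\pi:\ j\text{ medium}\\ d_{\pi j}>r}}\frac{w(\pi)}{d_{\pi j}^2}\le\frac{2k_j(r)\,\mathbf 1[r<\sigma_j/\gamma]}{\max\{r,\gamma\sigma_j\}}.$$
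The sum defining $Y_\pi$ has at most two nonzero terms, so its square is at most twice the sum of their squares. Using (3) and integrating against $k_j$, we obtain
$$\mathbb E\sum_\pi w(\pi)Y_\pi^2\le4\sum_{j:\,\sigma_j>0}e_j\int_0^{\sigma_j/\gamma}\frac{dr}{\max\{r,\gamma\sigma_j\}}\le8D(1+2\Lambda).$$
Since $X_\pi Y_\pi=0$, we have $\ell(\pi)^2\le\delta_\pi/2+2X_\pi^2+2Y_\pi^2$. By (5) and $\Lambda\ge\log48$,
$$\mathbb E\langle w,\ell^2\rangle\le(34+32\Lambda)A\le41\Lambda A. \tag{8}$$

*Summation.* We have $\ell\ge-4$ and $\eta\le1/4$, so (4) applies. Substituting (7) and (8), and using $\mathbb E\sum_tA_t=\mathbb EF$, gives
$$(1-12\gamma-82\eta\Lambda)\,\mathbb EF\le\mathbb EL_\pi+2\log n/\eta .$$
The coefficient on the left is at least $1-\varepsilon/2$. Dividing by it proves the theorem. ∎

### A.4 The Lower Bound

**Construction.** Set
$$m=\big\lfloor\min\{n,N/\log n\}^{1/4}\big\rfloor,\quad K=\sum_{r=1}^m\frac1r,\quad\rho=\sqrt{\frac{K\log n}{256N}},\quad M=4N^4 .$$
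For large $C$ we have $m\ge4$ and $\rho\le\sqrt K/(16m^2)\le1/m$.

The vocabulary $\mathcal V=[M]\times\mathbb Z_m$ consists of $M$ blocks of $m$ tokens. We describe distributions by their densities relative to the uniform distribution, and write $\langle\cdot\rangle$ for the average over $\mathcal V$.

For a shift $c\in\mathbb Z_m$, define the Zipf density $y_c(h,u)=m/(rK)$, where $r\in\{1,\dots,m\}$ and $r\equiv u-c\pmod m$. Write $\mathbb E_c$ for the average over shifts. At each token, $y_c\le m$ and $\mathbb E_cy_c=1$. For $x\ge0$, also
$$\mathbb E_c\min\{x,y_c\}^2\le\frac1m\int_0^\infty\min\Big\{x,\frac m{rK}\Big\}^2dr=\frac{2x}K. \tag{9}$$

The prefix in round $t$ is $(t,c_{t,1},\dots,c_{t,n})$, with fresh independent uniform shifts. At this prefix, student $i$ has density $(1+y_{c_{t,i}})/2$.

A hidden index $i$ is drawn uniformly once. In round $t$, put $c=c_{t,i}$. The teacher has density $(1+Y)/2$, where $Y$ is drawn afresh and independently on each block $h$:

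- With probability $\rho$, $Y=y_c$ on the block.
- For each $u$, with probability $(1-\rho y_c(h,u))/m$, $Y$ equals $m$ at $(h,u)$ and zero on the rest of the block.

These probabilities are nonnegative and sum to one. Each block has teacher mass $1/M$, and $\mathbb EY=1$ at every token.

**One round.** Fix $Q$ with density $q$, and put $x=(2q-1)_+$ and $\tilde x=\min\{x,m\}$. Then $1\le\langle x\rangle\le2$. Define
$$\varphi_c=\min\{\tilde x,y_c\}-\tilde xy_c/m,\qquad\Phi_c(Q)=\langle\varphi_c\rangle .$$
Since $\varphi_c=\min\{\tilde x,y_c\}\,(1-\max\{\tilde x,y_c\}/m)$, we have
$$0\le\varphi_c\le(1-\tilde x/m)\min\{x,y_c\}. \tag{10}$$
After averaging over $Y$, the accepted, replacement and rejected tokens have respective subprobability densities
$$\kappa_c=\min\{q,\tfrac12\}+\tfrac12(\tilde x/m+\rho\varphi_c),\qquad\alpha_c=1-\kappa_c,\qquad\beta_c=q-\kappa_c .$$
Because $\min\{q,\frac12\}=q-x/2$, the fork probability $\tau_c=1-\langle\kappa_c\rangle$ satisfies
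$$\tau_c\ge\tfrac12(1-1/m)-\tfrac\rho2\Phi_c(Q). \tag{11}$$
In particular, $\tau_c\ge1/4$, since $\Phi_c\le1$.

For the hidden student, $x=y_c$. Equality then holds in (11), with $\Phi_c=1-\langle y_c^2\rangle/m\ge1-2/K^2$. For any fixed $Q$, by contrast, (9), (10) and Jensen's inequality give
$$\mathbb E_c\Phi_c(Q)\le2/\sqrt K. \tag{12}$$

Define an idealized observation law $W_c$. It reports acceptance of $v$ with probability $\kappa_c(v)/|\mathcal V|$. It reports a fork $(a,b)$ with probability $\alpha_c(a)\beta_c(b)/(|\mathcal V|^2\tau_c)$. Define $W_0$ in the same way from the shift averages $\kappa_0,\alpha_0,\beta_0,\tau_0$. Each $W_c$ is absolutely continuous with respect to $W_0$.

**Lemma A.1.** *Given $Q$ and $c$, the true observation law is within $N^{-2}$ of $W_c$ in total variation.*

*Proof.* The acceptance probabilities agree. Put $e^+=(P-Q)_+$, $e^-=(Q-P)_+$ and $D=\mathrm{TV}(P,Q)$. The true probability of the fork $(a,b)$ is $\mathbb E[e^+(a)e^-(b)/D]$, with $0/0=0$.

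The variable $1-D$ is a sum of $M$ independent terms in $[0,1/M]$, so $\mathbb E|D-\tau_c|\le1/(2\sqrt M)$. Replacing the denominator $D$ by $\tau_c$ changes the fork probabilities in $\ell_1$ by at most $\mathbb E[D|D-\tau_c|]/\tau_c\le2/\sqrt M$.

The resulting expression equals $W_c$ when $a$ and $b$ lie in different blocks. Pairs in the same block have total mass at most $1/M$ under either expression, because $e^+$ has mass at most $1/M$ per block. The total $\ell_1$ distance is thus at most $4/\sqrt M=2N^{-2}$. ∎

**Lemma A.2.** *For every $Q$, $\ \mathbb E_c\mathrm{KL}(W_c\|W_0)\le8\rho^2/K$.*

*Proof.* Direct expansion gives
$$\mathrm{KL}(W_c\|W_0)=\Big\langle\kappa_c\log\frac{\kappa_c}{\kappa_0}+\alpha_c\log\frac{\alpha_c}{\alpha_0}+\beta_c\log\frac{\beta_c}{\beta_0}\Big\rangle-\tau_c\log\frac{\tau_c}{\tau_0}.$$
Apply $z\log(z/z_0)\le z-z_0+(z-z_0)^2/z_0$ to the three densities, and use $\tau_c\log(\tau_c/\tau_0)\ge\tau_c-\tau_0$. The linear terms cancel, leaving
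$$\mathrm{KL}(W_c\|W_0)\le\big\langle(\kappa_c-\kappa_0)^2(1/\kappa_0+1/\alpha_0+1/\beta_0)\big\rangle .$$
Only tokens with $0<x<m$ contribute. At these tokens, (10) gives $\mathbb E_c\varphi_c\le\min\{x,1-x/m\}$. Since $\rho\le1/m\le1/4$, it follows that
$$\kappa_0\ge\tfrac12,\qquad\alpha_0\ge\tfrac14(1-x/m),\qquad\beta_0\ge x/4 .$$
By (9) and (10), $\mathbb E_c(\kappa_c-\kappa_0)^2\le\rho^2(1-x/m)^2x/(2K)$. Therefore
$$\mathbb E_c\mathrm{KL}(W_c\|W_0)\le\rho^2\langle3x+2\rangle/K\le8\rho^2/K.\qquad∎$$

**Adaptive learners.** We now draw all observations from the idealized laws, extending the learner arbitrarily to any new histories. By Lemma A.1, the transcript law changes by at most $1/N$ in total variation. Hence $\mathbb EF$ changes by at most one.

Let $\mathbb P_i$ be the transcript law with hidden index $i$. Let $\mathbb P_0$ be the law when every observation is drawn from $W_0$. Write $Z_t(i)$ for their likelihood ratio through round $t$, and let $t_i$ be the first $t$ with $Z_t(i)>\sqrt n$. The next lemma shows that the learner cannot effectively target the hidden student before time $t_i$.

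**Lemma A.3.** *Let $g(Q,c)\ge0$ satisfy $\mathbb E_cg(Q,c)\le\bar g$ for all $Q$. Then, in every round $t$,*
$$\frac1n\sum_i\mathbb E_i\big[\mathbf 1[t_i\ge t]\,g(Q_t,c_{t,i})\big]\le2\bar g .$$

*Proof.* Put $\omega_i=Z_{t-1}(i)\mathbf 1[t_i\ge t]/n$ and $S=\sum_i\omega_i$. Then $\omega_i\le n^{-1/2}$ and $\mathbb E_0S\le1$. Let $\Omega_c=\sum_{i:\,c_{t,i}=c}\omega_i$.

Given the past, the new prefix and $Q_t$ have the same law under all the measures. The left side therefore equals $\mathbb E_0\sum_c\Omega_cg(Q_t,c)$, which is at most $m\bar g\,\mathbb E_0\max_c\Omega_c$.

Given the past, the shifts are independent and uniform. Each $\Omega_c$ thus has mean $S/m$, and $\sum_c\mathrm{Var}(\Omega_c)\le\sum_i\omega_i^2\le S/\sqrt n$. It follows that
$$\mathbb E_0\max_c\Omega_c\le\mathbb E_0\Big[S/m+\sqrt{S/\sqrt n}\Big]\le1/m+n^{-1/4}\le2/m.\qquad∎$$

**Proof of Theorem 4.5.** Apply Lemma A.3 to the divergence in Lemma A.2, and sum over rounds. The chain rule gives
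$$\frac1n\sum_i\mathbb E_i\log Z_{\min\{N,t_i\}}(i)\le\frac{16N\rho^2}K=\frac{\log n}{16}.$$
The negative part of each log-likelihood ratio has $\mathbb P_i$-expectation at most $\sup_{0<z\le1}z\log(1/z)<1$. On the event $t_i\le N$, the ratio exceeds $\sqrt n$. Hence
$$\frac1n\sum_i\mathbb P_i(t_i\le N)\le\frac18+\frac2{\log n}.$$
Now apply Lemma A.3 to (12), and use $\Phi_c\le1$ when $t_i<t$. In every round,
$$\frac1n\sum_i\mathbb E_i\Phi_{c_{t,i}}(Q_t)\le\frac4{\sqrt K}+\frac18+\frac2{\log n}.$$
By (11), the expected regret against the hidden student in the true process is at least
$$\frac{\rho N}2\Big(\frac78-\frac2{K^2}-\frac4{\sqrt K}-\frac2{\log n}\Big)-1 .$$
For large $C$, this is at least $\rho N/4-1=\sqrt{NK\log n}/64-1$. Since $K\ge\log m$, it has the claimed order.

The hidden index, prefixes and teacher distributions were drawn independently of the learner. Some fixed realization therefore has at least this regret. Its prefixes are distinct, so its distributions define a single teacher policy. ∎

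### A.5 Minimax Regret and Complete Responses

**Proof of Theorem 4.6.** More feedback cannot increase minimax regret, so $R_{\rm full}\le R_{\rm soft}\le R_{\rm hard}$. Put $z=L/\log n$. The upper bounds follow from Theorem 4.4 with $\varepsilon=\min\{1,z^{-1/2}\}$ and Theorem 4.3 with $\varepsilon=\min\{1,\sqrt{\log(2+z)/z}\}$. When $z=0$, take $\varepsilon=1$.

For full feedback, use the standard lower bound for expert advice. Take two tokens and $k=\lfloor\log_2n\rfloor$ types of prefix. Let $\Pi$ consist of the $2^k$ deterministic maps from types to tokens. Present $r=\max\{1,\lfloor L/k\rfloor\}$ distinct prefixes of each type, each with a point-mass teacher chosen by a fair coin.

Then $L^*\le L$ always holds, because $L^*=0$ when $r=1$ and $kr\le L$ otherwise. Every learner has expected loss $kr/2$. The best student has expected loss $kr/2-\Omega(k\sqrt r)$. Thus $R_{\rm full}=\Omega(\log n+\sqrt{L\log n})$.

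When $z$ is at most a sufficiently large constant, this also proves the hard-feedback lower bound. Otherwise, apply Theorem 4.5 with $N=\lfloor L\rfloor$. The assumption $L\le n$ gives $\min\{n,N/\log n\}=N/\log n$, and $L^*\le N\le L$. ∎

**Proof of Corollary 4.7.** Condition on the learner's state at the start of a response and on its internal coins for that response. Its behavior when every token is accepted then defines an autoregressive policy.

Run the coupled interaction. If it forks, complete one response from $b$ using this policy and another from $a$ using the teacher. The two responses have the laws of the respective policies, and they differ only if a fork occurred. Averaging and using convexity gives $\mathbb E\,\mathrm{TV}_{\rm seq}(\widehat\pi,p^+)\le\mathbb EF/T$.

Every prefix visited by the learner is a prefix of the coupled teacher response, so $\mathbb EL_\pi\le T\Delta(\pi)$. Theorems 4.1 and 4.3 give the two bounds. The last statement is the case of length-one responses over the vocabulary of complete responses. ∎

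### A.6 Other Forms of Feedback

**Proof of Proposition 5.1.** Use one prefix and the vocabulary $\{0,1,\dots,n\}$. Student $i$ puts mass $2/3$ on token $0$ and $1/3$ on token $i$. Choose the teacher uniformly from this class, and let $N=\lfloor n/8\rfloor$. The top token is always $0$.

Simulate the learner with every queried nonzero token assigned probability zero. This simulation is independent of $i$ and queries at most $n/4$ nonzero tokens. With probability at least $3/4$, it never queries $i$, and it then agrees with the real run. Its distributions satisfy $\mathbb EQ_t(i)\le1/n$. Since $\mathrm{TV}(P,Q_t)\ge1/3-Q_t(i)$, each real round has expected loss at least $1/4-1/n\ge1/8$. ∎

**Proof of Proposition 5.2.** Let $\pi_1$ be uniform on $\{1,2\}$ and $\pi_2$ uniform on $\{3,4\}$. Draw $i$ uniformly. At each fresh prefix, let $P_t=\pi_i$ with probability $1/2$. Otherwise let $P_t$ be a point mass on a uniform token outside the support of $\pi_i$. Then $\mathbb EL_{\pi_i}=N/2$.

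For either value of $i$, the observed samples are independent and uniform. Hence $Q_t$ is independent of $(i,P_t)$, and
$$\mathbb E\sum_v\min\{P_t(v),Q_t(v)\}\le\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac14=\tfrac38 .$$
The learner's expected loss is at least $5N/8$, so some realization has regret at least $N/8$. ∎
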